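\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pp}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\ceq}{\coloneqq}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title[Horizontal regularity and the diameter of small balls]{Horizontal regularity and the diameter of small sub-Riemannian balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Small balls have diameter twice their radius whenever the sub-Riemannian structure is $C^{1,1}$ in the Euclidean sense. We show that, if regularity is measured along horizontal directions, the critical number of derivatives on three-dimensional contact manifolds is $7/2$: the identity fails at a residual set of centres for some metric of horizontal class $C^{3,\alpha}$ for all $\alpha<1/2$, and it holds locally uniformly for every metric of horizontal class $C^{3,\alpha}$ with $\alpha>1/2$. On a suitable smooth distribution which is not bracket-generating, it fails at one centre for a metric with continuous horizontal derivatives of all orders.
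\end{abstract}

\maketitle

\section{Introduction}

This note is built around the following example. Here $C^{k,\alpha}_H$ is the H\"older class of Folland and Stein~\cite{FS}, in which only horizontal derivatives are taken; see Definition~\ref{def_hor}.

\begin{teo}\label{teo_example}
Let $(M,\Delta)$ be a smooth three-dimensional contact manifold and let $\bar g$ be a smooth metric on $\Delta$. There exist a metric $g$ conformal to $\bar g$, of class $C^{3,\alpha}_H$ for every $0<\alpha<1/2$, and a dense $G_\delta$ set $\Sigma\subseteq M$ such that the balls of $g$ satisfy
\[
\diam B(p,r)<2r\qquad\text{for all $p\in\Sigma$ and $r>0$.}
\]
\end{teo}

The diameter of small balls entered the study of hypersurface measures through the work of S.~Don and V.~Magnani~\cite{DM}, who proved that it is asymptotic to $2r$ on smooth equiregular manifolds. M.~Di Marco, G.~Somma and D.~Vittone~\cite[Theorem~1.1]{DSV} then obtained the exact identity $\diam B(p,r)=2r$, locally uniformly in $p$, for all $C^{1,1}$ sub-Riemannian structures, bracket-generating or not. Below $C^{1,1}$, Riemannian geodesics need not be locally minimizing~\cite{HW,SS}, and Di Marco and Somma~\cite[Theorem~1.3]{DS} recently constructed a Riemannian metric on $\R^2$, of class $C^{1,\alpha}$ for all $\alpha<1$, for which the identity fails at the origin.

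In all these results regularity is Euclidean. Since the identity concerns only the Carnot-Carath\'eodory distance, one may hope that two \emph{horizontal} derivatives of the metric suffice. Theorem~\ref{teo_example} shows that not even three do. It also limits the other two conclusions of~\cite{DSV} for $C^{1,1}$ structures, namely the existence of a minimizer through each point and of local calibrations.

\begin{cor}\label{cor_nocal}
For the metric of Theorem~\ref{teo_example}, no length minimizer passes through a point of $\Sigma$. Moreover, no nonempty open set carries a $C^1$ function whose differential, restricted to $\Delta$, has norm one everywhere.
\end{cor}

The exponent arises as follows. The geodesics through a point depend on two parameters. We select a lattice of them, of mesh $h$, and lower the metric by about $h^2$ in a thin tube along each one, so that nearby minimizers are drawn in. The lattices used on the two sides of the point are disjoint, and no minimizer can follow both. Up to logarithms, a horizontal derivative costs a factor $h^{-1/2}$, and $h^{-1/2}$ tubes overlap at each point. With random signs their sum has size $h^{2-1/4}=(h^{1/2})^{7/2}$. The details are in Section~\ref{sec_example}.

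On a contact manifold $C^4_H\subseteq C^2$, so~\cite{DSV} excludes examples with four horizontal derivatives. Our second result says that the exponent $7/2$ of Theorem~\ref{teo_example} is already optimal.

\begin{teo}\label{teo_positive}
Let $(M,\Delta)$ be a smooth three-dimensional contact manifold and let $g$ be a metric on $\Delta$ of class $C^{3,\alpha}_H$, with $1/2<\alpha<1$. Then each $p\in M$ has a neighbourhood $V$ such that, for some $\bar r>0$,
\[
\diam B(q,r)=2r\qquad\text{for all $q\in V$ and $0<r<\bar r$.}
\]
\end{teo}

These metrics need not be $C^{1,1}$, so the Hamiltonian flow used in~\cite{DSV} is not available. We show instead that the missing vertical derivative is recovered after integration along most curves of a suitable family. This is a form of velocity averaging~\cite{GLPS}, which we prove in Appendix~\ref{app} by adapting the commutator method of~\cite{JLT,AL}. That integration along trajectories can compensate for a rough force is known from the theory of ODEs, see~\cite{CJ,CG}. Theorem~\ref{teo_positive} is proved in Section~\ref{sec_positive}. We do not treat the endpoint $\alpha=1/2$, nor contact manifolds of higher dimension.

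Finally, in the generality of~\cite{DSV}, where no bracket-generating condition is imposed, no amount of horizontal regularity is enough. The following is proved in Section~\ref{sec_smooth}.

\begin{teo}\label{teo_smooth}
There exist a smooth rank two distribution on $\R^3$, not bracket-generating, and a metric of class $C^\infty_H$ on it such that the Carnot-Carath\'eodory distance is finite and
\[
\diam B(0,r)<2r\qquad\text{for all $r>0$.}
\]
\end{teo}

\section{Proof of Theorem~\ref{teo_example}}\label{sec_example}

\begin{defi}
Let $\Delta$ be a smooth distribution on a connected manifold $M$ and let $g$ be a continuous metric on $\Delta$. An absolutely continuous curve $\gamma$ is \emph{admissible} if $\dot\gamma\in\Delta$ a.e., and its length is $L_g(\gamma)\ceq\int|\dot\gamma|_g$. The \emph{Carnot-Carath\'eodory (CC) distance} $d$ is the infimum of the lengths of admissible curves with given endpoints, and $B(p,r)$ denotes the open ball. A \emph{minimizer} is a curve realizing the infimum. It \emph{passes through} $p$ if it contains $p$ and $p$ is not one of its endpoints.
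\end{defi}

\begin{defi}\label{def_hor}
A continuous function $F$ is of class $C^k_H$ if the derivatives $W_1\cdots W_jF$, $j\le k$, exist and are continuous for all smooth horizontal vector fields $W_i$. We put $C^\infty_H\ceq\bigcap_kC^k_H$. When $\Delta$ is contact, $F$ is of class $C^{k,\alpha}_H$ if these derivatives are also locally $\alpha$-H\"older for the CC distance of some smooth metric. A metric $g$ belongs to one of these classes if all the functions $g(W_1,W_2)$ do.
\end{defi}

Every point of $B(p,r+t)$ lies within distance $t$ of $B(p,r)$, whence
\begin{equation}\label{eq_mono}
\diam B(p,r+t)\le\diam B(p,r)+2t .
\end{equation}
Thus $p\mapsto\diam B(p,r)$ is $2$-Lipschitz, and the identity $\diam B(p,r)=2r$ is inherited by smaller radii. The identity holds if $p$ is the midpoint of a minimizer of length $2r$. Conversely, if $\Delta$ is contact, small closed balls are compact and nearby points are joined by minimizers; hence the identity for some $r>0$ implies that a minimizer passes through $p$.

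By Darboux's theorem, a three-dimensional contact manifold is locally $\R^3$ with $\Delta$ spanned by
\[
X\ceq\pp_x+y\pp_z,\qquad Y\ceq\pp_y;\qquad\text{we set } Z\ceq[Y,X]=\pp_z .
\]
These fields are left-invariant for the product $(x,y,z)\cdot(x',y',z')=(x+x',y+y',z+z'+yx')$, and the dilations are $\delta_r(x,y,z)\ceq(rx,ry,r^2z)$. After a translation and a group automorphism, the chart is centred at any given point $p$ and $X(0),Y(0)$ is any given basis of $\Delta_p$. We describe a metric $g$ by the inverse $G$ of its matrix in the frame $X,Y$, and we call $g_0$ the metric with $G=\Id$. The norm $\|F\|_{k,\alpha}$ is the sum of the sup norms of the derivatives of $F$ along $X,Y$ of order at most $k$ and of the $\alpha$-H\"older seminorms, for the distance of $g_0$, of those of order $k$. Classes and norms without the subscript $H$ are Euclidean. The next facts are standard; $e_3$ denotes $(0,0,1)$.

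\begin{lem}\label{lem_vert}
If $F\in C^2_H$, then $F\in C^1$ and $ZF=YXF-XYF$. If $F\in C^{1,\alpha}_H$, then $|F(q+\tau e_3)-F(q)|\le C\|F\|_{1,\alpha}|\tau|^{(1+\alpha)/2}$.
\end{lem}

\begin{proof}
Following $Y,X,-Y,-X$, each for a time $t$, leads from $q$ to $q+t^2e_3$. In the increment of $F$ along this path the first order terms cancel. The remainder is at most $C\|F\|_{1,\alpha}t^{1+\alpha}$; if $F\in C^2_H$, it equals $t^2(YXF-XYF)(q)+o(t^2)$, locally uniformly in $q$.
\end{proof}

We recall the Pontryagin Maximum Principle in this setting, where there are no nonconstant abnormal curves (see e.g.~\cite{ABB}). If $G$ is $C^1$, a unit speed minimizer has velocity $\nu_1X+\nu_2Y$ with $\nu=G\lambda$, where $\lambda=(\lambda_1,\lambda_2)$ and $\lambda_0$ satisfy $G\lambda\cdot\lambda=1$ and
\begin{equation}\label{eq_pmp}
\dot\lambda_1=\nu_2\lambda_0-\tfrac12(XG)\lambda\cdot\lambda,\qquad
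\dot\lambda_2=-\nu_1\lambda_0-\tfrac12(YG)\lambda\cdot\lambda,\qquad
\dot\lambda_0=-\tfrac12(ZG)\lambda\cdot\lambda .
\end{equation}
In particular, it is a $C^1$ curve.

The \emph{graph} of a $C^2$ function $u$ of one variable is the admissible curve
\[
\gamma_u(x)\ceq(x,u'(x),u(x)),\qquad\dot\gamma_u=X+u''Y .
\]

\begin{lem}\label{lem_graph}
For every $\ve_1>0$ there is $\ve_2>0$ with the following property. Let $G$ be smooth with $\|G-\Id\|_{C^1}\le\ve_2$, and let $\gamma$ be a minimizer through the origin whose endpoints are within Euclidean distance $\ve_2$ of $(-4,0,0)$ and $(4,0,0)$. Then $\gamma$ contains the graph of a smooth $u:[-3,3]\to\R$ with $u(0)=u'(0)=0$ and $|u''|+|u'''|\le\ve_1$.
\end{lem}

\begin{proof}
Take a sequence of such metrics and curves with $\ve_2\to0$, and let $\theta$ be the argument of $\lambda$. The lengths tend to $8$, and so do the increments of $x$; hence $\int(1-\cos\theta)\to0$. By~\eqref{eq_pmp} there are constants $c$, depending on the curve, with $\lambda_0=c+o(1)$ and $\dot\theta=-c+o(1)(1+|c|)$ uniformly. If $|c|$ were bounded below along a subsequence, so would be $\int(1-\cos\theta)$. Therefore $c\to0$, and then $\nu\to(1,0)$ and $\dot\nu\to0$ uniformly. Since $u''=\nu_2/\nu_1$, the claim follows.
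\end{proof}

The main step is a perturbation that destroys all minimizers through the origin with direction close to $X$.

\begin{prop}\label{prop_kill}
There is $\ve_0>0$ with the following property. Let $E_\pm$ be the closed Euclidean balls of radius $\ve_0$ centred at $(\pm4,0,0)$, and let $g$ be a smooth metric with $\|G-\Id\|_{C^3}\le\ve_0$. For all small $h>0$ there is a smooth function $f_h$, supported in $[-2,2]^3$, such that
\begin{itemize}
\item[(i)] $\|f_h\|_{3,\alpha}\to0$ as $h\to0$, for every $0<\alpha<1/2$;
\item[(ii)] no minimizer of $g_h\ceq(1+f_h)^2g$ from $E_-$ to $E_+$ passes through the origin.
\end{itemize}
\end{prop}

\begin{proof}
The constants $C,C_1,c_0$ below are absolute. The symbols $O$ and $o$ refer to $h\to0$ and may depend on $g$ and on the choices made in Step~2.

\step{Step 1: the extremals of $g$.}
The Euler--Lagrange equation of $u\mapsto L_g(\gamma_u)$ is of fourth order. Let $u_a$ be its solution with $u_a(0)=u_a'(0)=0$ and $(u_a''(0),u_a'''(0))=a$. For $g_0$ the functional is $\int\sqrt{1+u''^2}$, and the linearization of $a\mapsto u_a$ at $a=0$ is $a_1x^2/2+a_2x^3/6$. Hence the differential of $a\mapsto(u_a'(x),u_a(x))$ at $a=0$ has determinant $-x^4/12$.

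By smooth dependence on the data, we can fix a disc $D=\{|a|\le\varrho\}$ such that the following holds when $\ve_0$ is small. For $a,b\in D$, the function $u_a$ is defined on $[-3,3]$, with $|u_a''|\le1/4$ and $|u_a'''|\le1$, and
\begin{equation}\label{eq_bilip}
C^{-1}\|u_a-u_b\|_{C^2}\le|a-b|\le C\big(|u_a(x)-u_b(x)|+|u_a'(x)-u_b'(x)|\big)\qquad\text{if }1\le|x|\le3 .
\end{equation}
Moreover, for $x=\pm3$ the pairs $(u_a'(x),u_a(x))$ with $|a|\le\varrho/2$ cover a fixed neighbourhood of $0$.

We call \emph{variation} a function $e\in C^2([0,3])$ with $|e''|\le1/2$ and $e=e'=0$ at both endpoints, and we put $[e]\ceq\|e''\|_{L^2}$. Notice that $|e|+|e'|\le C[e]$. The second derivative of $\sqrt{1+t^2}$ lies in $[1/2,1]$ for $|t|\le3/4$. Therefore Taylor's formula and the Euler--Lagrange equation give, for lengths over $[0,3]$ and $\ve_0$ small,
\begin{equation}\label{eq_stab}
\tfrac15[e]^2\le L_g(\gamma_{u_a+e})-L_g(\gamma_{u_a})\le[e]^2 .
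\end{equation}

\step{Step 2: the perturbation.}
Let $K\ge1$ and $\kappa\in(0,1)$ be absolute constants, to be chosen in this order. Fix functions
\begin{itemize}
\item $\psi\in C_c^\infty((1,1+\kappa^2))$ with $\psi\ge0$ and $\int\psi=1$;
\item $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$;
\item $\phi\in C_c^\infty((-1,1))$ odd, with $|\phi|\le1$ and $\phi(1/2)=1$.
\end{itemize}
Being odd, $\phi$ has a primitive $\Phi\in C_c^\infty((-1,1))$. Set
\[
w\ceq h/\log^2h,\qquad S_+\ceq D\cap h\Z^2,\qquad S_-\ceq D\cap h\big(\Z^2+(\tfrac12,0)\big),
\]
and, for signs $\sigma_c=\pm1$ to be chosen,
\[
T_c\ceq\psi(\pm x)\,\chi\Big(\frac{y-u_c'(x)}{\sqrt w}\Big)\,\phi\Big(\frac{z-u_c(x)}{w}\Big)\quad(c\in S_\pm),\qquad
f_h\ceq Kh^2\sum_{c\in S_+\cup S_-}\sigma_cT_c .
\]
Since $w=o(h)$, \eqref{eq_bilip} gives $c_0>0$ such that, for $1\le|x|\le2$, $z\in\R$ and either lattice $S_\pm$,
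\begin{equation}\label{eq_sep}
\text{the numbers $u_c'(x)$ with $c\in S_\pm$ and $|z-u_c(x)|\le w$ are $c_0h$-separated.}
\end{equation}
We require $2\kappa<c_0$. By~\eqref{eq_sep}, each point lies in the support of $O(\sqrt w/h)$ functions $T_c$.

In the coordinates $x$, $\tilde y=(y-u_c')/\sqrt w$, $\tilde z=(z-u_c)/w$, the function $T_c$ is independent of $h$, and
\[
X=\pp_x+w^{-1/2}(\tilde y\,\pp_{\tilde z}-u_c''\,\pp_{\tilde y}),\qquad Y=w^{-1/2}\pp_{\tilde y}.
\]
So, if $\mathcal W$ is a word of length $j\le4$ in $X,Y$, then $\mathcal WT_c=O(w^{-j/2})$, and its Euclidean gradient is $O(w^{-3})$. Choose the signs independently and uniformly at random. By Hoeffding's inequality, at a given point the bound
\[
\Big|\sum_c\sigma_c\mathcal WT_c\Big|\le w^{-j/2}(\sqrt w/h)^{1/2}|\log h|
\]
fails with probability at most $2\exp(-c'\log^2h)$, where $c'>0$ is independent of $h$. For small $h$ we can thus fix signs for which it holds for all these words at all points of a grid of mesh $h^{10}$ in $[-2,2]^3$. The gradient bound then gives
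\begin{equation}\label{eq_size}
\|\mathcal Wf_h\|_\infty=O\big(h^{7/4-j/2}|\log h|^5\big),\qquad0\le j\le4 .
\end{equation}
Interpolating between $j=3$ and $j=4$ we get $\|f_h\|_{3,\alpha}=O(h^{1/4-\alpha/2}|\log h|^5)$, which proves (i). By Lemma~\ref{lem_vert}, also $\|f_h\|_{C^1}\to0$.

\step{Step 3: a graph feels only the tubes to which it is almost tangent.}
Let $a\in D$ and let $e$ be a variation. Put $u\ceq u_a+e$, $v_c\ceq u-u_c$ and $\omega\ceq|\dot\gamma_{u_a}|_g$, so that $1/2\le\omega\le2$ and $|\omega'|\le C$. Define
\[
I(e)\ceq\int_0^3\psi\,\omega\sum_{c\in S_+}\sigma_c\,\chi\Big(\frac{v_c'}{\kappa h}\Big)\phi\Big(\frac{v_c}w\Big)\,dx .
\]
By~\eqref{eq_sep}, for each $x$ in the support of $\psi$ at most one term of the sum is nonzero; hence $|I(e)|\le2$. We claim that, uniformly in $a$ and $e$,
\begin{equation}\label{eq_cross}
L_{g_h}(\gamma_u)-L_g(\gamma_u)=Kh^2I(e)+o(1)\,(h^2+[e]^2).
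\end{equation}

The left-hand side is $\int_0^3f_h(\gamma_u)|\dot\gamma_u|_g\,dx$. Replacing $|\dot\gamma_u|_g$ by $\omega$ changes it by at most $C\|f_h\|_\infty[e]$, which is $o(h)[e]$ by~\eqref{eq_size}. The resulting integral is $Kh^2(I(e)+\sum_{c\in S_+}J_c)$, where, with $n(t)\ceq\big(\chi(t/\sqrt w)-\chi(t/(\kappa h))\big)/t$,
\[
J_c\ceq\int\psi\,\omega\,n(v_c')\,v_c'\,\phi(v_c/w)\,dx
=-w\int\Phi(v_c/w)\big[(\psi\omega)'\,n(v_c')+\psi\,\omega\,n'(v_c')\,v_c''\big]\,dx .
\]
We have $|n(t)|\le C/|t|$ and $|n'(t)|\le C/t^2$. The last integrand vanishes unless
\begin{equation}\label{eq_far}
1\le x\le2,\qquad|v_c(x)|\le w,\qquad\kappa h/2\le|v_c'(x)|\le1 .
\end{equation}
At such points $|v_c|\le|v_c'|$, so that~\eqref{eq_bilip} yields
\[
|v_c''|\le|e''|+C|a-c|\le|e''|+C([e]+|v_c'|).
\]
For fixed $x$, the numbers $v_c'(x)$ with $c$ as in~\eqref{eq_far} are $c_0h$-separated. Hence the sum of $|v_c'|^{-1}$ over these $c$ is $O(|\log h|/h)$, and the sum of $|v_c'|^{-2}$ is $O(h^{-2})$. It follows that
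\[
h^2\sum_c|J_c|=O\big(wh|\log h|+w[e]\big)=o(1)(h^2+[e]^2),
\]
and~\eqref{eq_cross} is proved.

\step{Step 4: proof of (ii).}
Suppose that a minimizer as in (ii) exists. If $\ve_0$ and $h$ are small, Lemma~\ref{lem_graph} shows that it contains the graph of a function $u$ on $[-3,3]$ which is as small in $C^3$ as we need. Since $f_h=0$ for $|x|\le1$, we have $u=u_b$ on $[-1,1]$ for some $b\in D$. By Step~1 there is also $a$, with $|a|\le\varrho/2$, such that $e\ceq u-u_a$ is a variation on $[0,3]$.

We build a competitor. Pick $c\in S_+$ with $|c-a|\le h$, and a fixed $\vartheta\in C_c^\infty((0,3))$ equal to $1$ on $[1,2]$. Then $\tilde e\ceq\vartheta\,(u_c-\sigma_cw/2-u_a)$ is a variation with $[\tilde e]\le C_1h$, and $I(\tilde e)=-\int\psi\omega\le-1/2$. Choose $K\ceq2C_1^2+4$. By minimality, \eqref{eq_stab} and~\eqref{eq_cross},
\[
\tfrac15[e]^2+Kh^2I(e)+o(1)(h^2+[e]^2)\le L_{g_h}(\gamma_{u_a+\tilde e})-L_g(\gamma_{u_a})\le-h^2 .
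\]
For small $h$ this forces $[e]^2\le12Kh^2$ and $I(e)\ne0$.

Consequently there are $c_+\in S_+$ and $x_0\in[1,1+\kappa^2]$ such that $v\ceq u-u_{c_+}$ satisfies $|v(x_0)|\le w$ and $|v'(x_0)|\le\kappa h$. By~\eqref{eq_bilip} at $x_0$ we get $|a-c_+|\le Ch$, and so $\|v''\|_{L^2(0,3)}\le Ch$. The Cauchy--Schwarz inequality on $[1,x_0]$ gives $|v(1)|+|v'(1)|\le C\kappa h$. Now~\eqref{eq_bilip} at $x=1$ yields
\[
|b-c_+|\le C\kappa h,
\]
with $C$ independent of $\kappa$. The same argument on $[-3,0]$ provides $c_-\in S_-$ with $|b-c_-|\le C\kappa h$. As $|c_+-c_-|\ge h/2$, this is impossible if $\kappa$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo_example}]
Take a locally finite partition of unity $(\zeta_i)$ with compact supports in Darboux charts, and a sequence $\alpha_j\nearrow1/2$. Let $\mathcal F$ be the Fr\'echet space obtained by completing $C_c^\infty(M)$ with respect to the sup norm and the seminorms $\|\zeta_iF\|_{3,\alpha_j}$. For $F\in\mathcal F$, the metric $e^{2F}\bar g$ is of class $C^{3,\alpha}_H$ for all $\alpha<1/2$, and in particular $C^1$. Let $d_F$ be its distance.

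Given $p\in M$ and a $\bar g$-unit vector $\nu\in\Delta_p$, fix a Darboux chart centred at $p$ in which $X(0)=\nu$ and $X(0),Y(0)$ are $\bar g$-orthonormal. Let $\mathcal O(p,\nu,k)$ be the set of those $F\in\mathcal F$ such that, for some $r<1/k$, the sets $\delta_rE_\pm$ lie in the chart and
\begin{equation}\label{eq_strict}
d_F(q_-,q_+)<d_F(q_-,p)+d_F(p,q_+)\qquad\text{for all }q_\pm\in\delta_rE_\pm .
\end{equation}
This set is open, because $E_\pm$ are compact and $d_{F'}\le e^{\|F-F'\|_\infty}d_F$.

It is also dense. Indeed, let $F\in C_c^\infty(M)$. As $r\to0$, the metrics $r^{-2}e^{-2F(p)}\delta_r^*(e^{2F}\bar g)$ converge to $g_0$, smoothly on compact sets. We interpolate them with $g_0$ outside the $g_0$-ball $B(0,100)$, which does not affect minimizers between $E_-$, $0$ and $E_+$. For a fixed small $r<1/k$, Proposition~\ref{prop_kill} applies. Equality in~\eqref{eq_strict} would produce a minimizer through $p$, so the functions $F+\log(1+f_h\circ\delta_{1/r})$ belong to $\mathcal O(p,\nu,k)$. They converge to $F$ in $\mathcal F$ as $h\to0$.

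By Baire's theorem, some $F$ belongs to $\mathcal O(p,\nu,k)$ for all $k\ge1$, all $p$ in a countable dense set, and all $\nu$ in a countable dense subset of the unit circle of $\Delta_p$. Let $g\ceq e^{2F}\bar g$, and suppose that a minimizer $\gamma$ passes through one of these points $p=\gamma(0)$. It is $C^1$, and we normalize its speed by $|\dot\gamma(0)|_{\bar g}=1$. In the chart associated with $\nu$ we have $\dot\gamma(0)=\cos\theta\,X+\sin\theta\,Y$ for some $\theta$, and
\[
\delta_{1/r}\gamma(\pm4r)\to(\pm4\cos\theta,\ \pm4\sin\theta,\ 8\cos\theta\sin\theta)\qquad\text{as }r\to0 .
\]
If $\nu$ is close enough to $\dot\gamma(0)$, then $\gamma(\pm4r)\in\delta_rE_\pm$ for all small $r$. This contradicts~\eqref{eq_strict} for large $k$.

Hence the $G_\delta$ set $\Sigma\ceq\bigcap_k\{p:\diam B(p,1/k)<2/k\}$ is dense. By~\eqref{eq_mono}, the strict inequality holds for every radius at its points.
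\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_nocal}]
A minimizer through $p$ gives $\diam B(p,r)=2r$ for small $r$, so $p\notin\Sigma$. If a function as in the statement existed, Peano's theorem would give an integral curve of its horizontal gradient through a point of $\Sigma$. Short arcs of this curve would be calibrated, hence minimizing.
\end{proof}

\section{Proof of Theorem~\ref{teo_positive}}\label{sec_positive}

In this section $\alpha\in(1/2,1)$ is fixed, the constants $C$ depend only on $\alpha$, and $A\ceq[-\varrho,\varrho]^2$ with $0<\varrho\le1$.

\begin{defi}
A \emph{fan} is a family $(u_a)_{a\in A}$ in $C^2([-1,1])$ with $u_a(0)=u_a'(0)=0$ such that, for all $a,b,x$, the difference $v\ceq u_a-u_b$ satisfies
\begin{equation}\label{eq_fan}
|v''(x)-(a_1-b_1)-x(a_2-b_2)|\le\frac N{100},\qquad\text{where }N\ceq|a_1-b_1|+|x||a_2-b_2| .
\end{equation}
We write $\gamma_a$ for the graph of $u_a$.
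\end{defi}

Integrating~\eqref{eq_fan} twice, and solving the resulting linear system for $a_1-b_1$ and $x(a_2-b_2)$, we find for $x\ne0$
\begin{equation}\label{eq_fan2}
|v''|\le2N,\qquad|v'|\le2|x|N,\qquad|v|\le x^2N,\qquad N\le C\Big(\frac{|v'|}{|x|}+\frac{|v|}{x^2}\Big).
\end{equation}

Let $F$ be a function, possibly vector-valued, with $\|F\|_{1,\alpha}<\infty$. Let $F=\sum_{k\ge0}F_k$ be its Littlewood--Paley decomposition in the variable $z$; thus $F_k$ has $z$-frequencies $2^{k-1}\le|\xi|\le2^{k+1}$ for $k\ge1$. By Lemma~\ref{lem_vert},
\begin{equation}\label{eq_LP}
\|Z^jF_k\|_\infty\le C\,2^{k(j-(1+\alpha)/2)}\|F\|_{1,\alpha},\qquad j=0,1,2 .
\end{equation}
Given a fan, set
\[
R_k(a,\tau)\ceq\sup_{|x|\le1}\Big|\int_0^xZF_k(\gamma_a(t)+\tau e_3)\,dt\Big|,\qquad
R_k^*(a)\ceq\sup_{0<\tau\le1}\frac1{2\tau}\int_{-\tau}^\tau R_k(a,\tau')\,d\tau' .
\]
By continuity, $R_k(a,0)\le R_k^*(a)$. The bounds~\eqref{eq_LP} for $ZF_k$ grow with $k$. Nevertheless we have the following estimate, proved in Appendix~\ref{app}; it is the only place where $\alpha>1/2$ is needed.

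\begin{lem}\label{lem_avg}
There is $s>2$, depending only on $\alpha$, such that $\big\|\sum_kR_k^*\big\|_{L^s(A)}\le C\|F\|_{1,\alpha}$ for every fan.
\end{lem}

The geodesics of a rough metric need not form a fan. We will construct a fan in which many curves solve the geodesic equation, and calibrate one of them.

\begin{proof}[Proof of Theorem~\ref{teo_positive}]
\emph{Step 1: reduction.}
We will find $\ve>0$ and $c\in(0,1)$, depending only on $\alpha$, with the following property. If $G-\Id$ is supported in $[-2,2]^3$ and $\|G-\Id\|_{3,\alpha}\le\ve$, then there are a graph $\gamma:[-1,1]\to\R^3$ with $\gamma(0)=0$ and a $C^1$ function $U$ on $\Omega\ceq(-c,c)^3$ such that, in $\Omega$,
\begin{equation}\label{eq_cal}
dU(\nu)\le|\nu|_g\quad\text{for all }\nu\in\Delta,\qquad dU(\dot\gamma)=|\dot\gamma|_g .
\end{equation}
Curves from the origin to $\pp\Omega$ have length at least $c/2$. Hence~\eqref{eq_cal} implies that the arc of $\gamma$ of length $c/4$ centred at the origin is a minimizer, whatever the metric is outside $\Omega$.

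This suffices. In a Darboux chart with $p=0$ and $G(0)=\Id$, the matrices $G(q\cdot\delta_r(\cdot))$ converge to $\Id$ in $C^{3,\alpha}_H$ on bounded sets as $q\to0$ and $r\to0$. After a cut-off outside $[-1,1]^3$ they satisfy our assumption, for one fixed $r$ and all $q$ in a neighbourhood $V$ of $p$. So every $q\in V$ is the midpoint of a minimizer of length $cr/4$.

\step{Step 2: a fixed point.}
For $|\eta|\le1/2$, let $-H(q,\eta)$ be the positive solution $\xi$ of $G(q)(\xi,\eta)\cdot(\xi,\eta)=1$. Then $H$ is a smooth function of $G(q)$ and $\eta$, equal to $-\sqrt{1-\eta^2}$ where $G=\Id$. By Lemma~\ref{lem_vert}, $H$ is $C^1$, and the functions $H_y$ and $H_\eta-\eta/\sqrt{1-\eta^2}$ have $C^1$ norm at most $C\ve$. Moreover,
\[
H_z(q,\eta)=\beta(q,\eta)\cdot F(q),\qquad\text{where }F\ceq ZG,\quad\|F\|_{1,\alpha}\le C\ve,\quad\|\beta\|_{C^1}\le C .
\]

We take $\varrho$ small and then $\ve$ much smaller than $\varrho$. Let $\mathcal P$ be the compact convex set of those $P\in C([-1,1]\times A)$ which vanish for $x=0$ and are $\varrho$-Lipschitz in $x$ and in $a$. For $P\in\mathcal P$ and $a\in A$, solve
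\begin{equation}\label{eq_ode}
u_a''=H_\eta(\gamma_a,\eta_a),\qquad\eta_a'=-H_y(\gamma_a,\eta_a)+a_2+P(x,a),
\end{equation}
with $u_a(0)=u_a'(0)=0$ and $\eta_a(0)=a_1$. The system is Lipschitz. Its solution exists on $[-1,1]$, satisfies $|\eta_a|\le4\varrho$ and $|u_a''|\le1$, and depends continuously on $P$.

Since $|x||a-b|\le N$, Gronwall's lemma bounds the difference between $(u_a,u_a',\eta_a)$ and $(u_b,u_b',\eta_b)$ at $x$ by $CN$. Inserting this bound in~\eqref{eq_ode}, we see that both $\eta_a-\eta_b$ and $u_a''-u_b''$ differ from $(a_1-b_1)+x(a_2-b_2)$ by at most $C\varrho N$. We fix $\varrho$ so that $(u_a)$ is a fan.

Now define
\[
Q(x,a)\ceq\int_0^xH_z(\gamma_a,\eta_a)\,dt,\qquad\widetilde P(x,a)\ceq\min_{b\in A}\big\{Q(x,b)+\varrho|a-b|\big\}.
\]
As $|H_z|\le C\ve\le\varrho$, we have $\widetilde P\in\mathcal P$, and the map $P\mapsto\widetilde P$ is continuous. By Schauder's theorem it has a fixed point $P$, which we use from now on.

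\step{Step 3: choice of the curve.}
Let $\Gamma\ceq\ve+\sum_kR_k^*$, so that $\|\Gamma\|_{L^s(A)}\le C\ve$ by Lemma~\ref{lem_avg}. For a Lipschitz weight $\omega$, integration by parts gives
\begin{equation}\label{eq_weight}
\Big|\int_0^x\omega(t)\cdot ZF_k(\gamma_a(t)+\tau e_3)\,dt\Big|\le C\|\omega\|_{W^{1,\infty}}R_k(a,\tau).
\end{equation}
Write $\beta_a\ceq\beta(\gamma_a,\eta_a)$, $F^n\ceq\sum_{k\le n}F_k$ and $Q_n(x,a)\ceq\int_0^x\beta_a\cdot F^n(\gamma_a)\,dt$. The function $Q_n(x,\cdot)$ is Lipschitz, and for a.e.~$a$
\[
\nabla_aQ_n=\int_0^x\Big[\nabla_a\beta_a\cdot F^n(\gamma_a)+\beta_a\cdot YF^n(\gamma_a)\,\nabla_au_a'+\beta_a\cdot ZF^n(\gamma_a)\,\nabla_au_a\Big]dt .
\]
The first two terms are bounded by $C\ve$. In the third, $\beta_a$ and $\nabla_au_a=\int_0^t\nabla_au_a'$ are uniformly Lipschitz in $t$, so~\eqref{eq_weight} applies. Thus $|\nabla_aQ_n|\le C\Gamma$.

Apply Morrey's inequality on a square in $A$ of side at most $|a-b|$ containing $a$ and $b$, and let $n\to\infty$. We obtain
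\[
|Q(x,a)-Q(x,b)|\le C|a-b|\,\big(\mathcal M(\Gamma^s\mathbf 1_A)(a)\big)^{1/s}\qquad\text{for all }x,a,b,
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. By the weak $(1,1)$ and Chebyshev inequalities, every $a$ outside a set of measure $C(\ve/\varrho)^s$ satisfies
\[
\Gamma(a)\le1\qquad\text{and}\qquad|Q(x,a)-Q(x,b)|\le\varrho|a-b|\quad\text{for all }x,b .
\]
If $\ve$ is small such an $a$ exists. We fix it and write $u,\gamma,\eta$ for $u_a,\gamma_a,\eta_a$. The second property gives $P(\cdot,a)=\widetilde P(\cdot,a)=Q(\cdot,a)$, that is,
\begin{equation}\label{eq_EL}
u''=H_\eta(\gamma,\eta),\qquad\eta'=-H_y(\gamma,\eta)+a_2+\int_0^xH_z(\gamma,\eta)\,dt .
\end{equation}
Moreover, for $|x|,|\tau|\le1$, the Lipschitz continuity of $\beta$ and~\eqref{eq_weight} give
\begin{equation}\label{eq_vlip}
\Big|\int_0^x\big[H_z(\gamma+\tau e_3,\eta)-H_z(\gamma,\eta)\big]dt\Big|
\le C\ve|\tau|+C\sum_k\int_{-|\tau|}^{|\tau|}R_k(a,\tau')\,d\tau'\le C|\tau| .
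\end{equation}

\step{Step 4: the calibration.}
The following function is a contact analogue of the one used for radial metrics in~\cite[Theorem~3.2]{DS}. At $q=(x,y,z)$, put $v\ceq z-u(x)$, $w\ceq y-u'(x)$ and
\[
U(q)\ceq\int_0^x\big[\eta(t)u''(t)-H(\gamma(t)+ve_3,\eta(t))\big]dt+\eta(x)w-a_2v-Kx(v^2+w^2),
\]
where $K\ge1$ is to be chosen. We work where $2K|x|\le1$ and $|v|,|w|\le1/4$. There $U$ is $C^1$. We have $Xv=w$, $Xw=-u''$, $Yv=0$ and $Yw=1$, so~\eqref{eq_EL} and~\eqref{eq_vlip} give
\begin{align*}
YU&=\eta-2Kxw,\\
XU&=-H(\gamma+ve_3,\eta)-wH_y(\gamma,\eta)+2KxwH_\eta(\gamma,\eta)-K(v^2+w^2)+O(|vw|).
\end{align*}
Here $\gamma$ and $\eta$ are evaluated at $x$, and the implied constants do not depend on $K$. Since $H_y$ and $H_\eta$ are Lipschitz,
\[
H(q,YU)=H(\gamma+ve_3,\eta)+wH_y(\gamma,\eta)-2KxwH_\eta(\gamma,\eta)+O(v^2+w^2).
\]
Therefore $XU+H(q,YU)\le(C-K)(v^2+w^2)$, and we fix $K\ge C$.

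If $c$ is small, then $XU\ge0$ on $\Omega$ as well. So $(XU,YU)$ lies on the segment between $(0,YU)$ and $(-H(q,YU),YU)$, which is contained in the dual unit ball. This is the first half of~\eqref{eq_cal}. Along $\gamma$ we have $(XU,YU)=(-H(\gamma,\eta),\eta)$. This point lies on the dual unit circle, and the outer normal there is $(1,H_\eta)=(1,u'')$. This proves the second half.
\end{proof}

\section{Proof of Theorem~\ref{teo_smooth}}\label{sec_smooth}

As in~\cite[Section~4]{DS}, we use a metric that oscillates an odd number of times around each of a sequence of annuli. The new point is that the distribution records, in a first integral, the angle at which a curve enters an annulus. The oscillation can then be placed in this first integral, which horizontal derivatives do not see.

\begin{proof}[Proof of Theorem~\ref{teo_smooth}]
\emph{Step 1: the structure.}
Let $(\rho,\varphi,z)$ be cylindrical coordinates. For $k\ge1$ set
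\[
r_k\ceq4^{-k},\qquad N_k\ceq3^{3^k},\qquad\tau_k\ceq r_kN_k^{-6},
\]
so that $N_{k+1}=N_k^3$ and, for $k\ge2$, $\tau_{k-1}=4r_kN_k^{-2}$. Fix a smooth nondecreasing function $\sigma$ which vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define
\[
\beta(\rho)\ceq\sum_{k\ge1}b_k\,\sigma\big(N_k^2(\rho/r_k-1)\big),\qquad\beta_k\ceq\sum_{j\ge k}b_j,\qquad m_k\ceq\sum_{j>k}\frac{b_j}{r_j}.
\]
We choose $b_k>0$ decreasing so fast that $\beta(\rho)\,d\varphi$ is a smooth form on $\R^2$ and
\begin{equation}\label{eq_mk}
m_k\le\tau_kb_k\,\sigma(N_k^{-4})\qquad\text{for all }k .
\end{equation}
Fix $\psi\in C_c^\infty((2,3))$ with $0\le\psi\le1$ and $\psi=1$ on $[9/4,11/4]$, and let
\[
\Delta\ceq\ker(dz-\beta\,d\varphi),\qquad g\ceq(1+f)^2(dx^2+dy^2),
\]
\[
f\ceq\sum_{k\ge1}\frac{\psi(\rho/r_k)}{N_k}\Big(1-\cos\big(N_k(\varphi-z/\beta_k)\big)\Big).
\]
Notice that $0\le f\le1$, and that $f\le2N_k^{-3}$ on $\{\rho\le r_k\}$.

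On the shell $r_k(1+N_k^{-2})\le\rho\le4r_k$ we have $\beta=\beta_k$. There $\Delta$ is integrable, and $\varphi-z/\beta_k$ is constant along admissible curves. Hence the derivatives of order $j$ of the $k$-th term of $f$ along the horizontal lifts of $\pp_x,\pp_y$ are bounded by $C_jN_k^{-1}r_k^{-j}$. These bounds are summable in $k$, so $g$ is of class $C^\infty_H$.

\step{Step 2: correcting the height.}
The lift of the boundary of the sector $r_k\le\rho\le r_k+\tau_k$ of angle $\vartheta$ changes $z$ by $\pm\vartheta b_k\sigma(N_k^{-4})$. In particular, any two points can be joined by an admissible curve. By~\eqref{eq_mk}, any change of size at most $2m_k$ is achieved by such a loop with $\vartheta\le2\tau_k$, hence of length at most $8\tau_k$. On the other hand, $z$ changes by at most $m_k$ along the lift of a planar curve in $\{\rho\le r_k\}$ of Euclidean length at most $1$. We deduce:
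\begin{itemize}
\item[$(*_k)$] Let $q,q'$ be joined in $\{\rho\le r_k\}$ by an admissible curve of length at most $1$. Take any planar curve in $\{\rho\le r_k\}$, of Euclidean length at most $1$, which joins their projections and meets $\{\rho=r_k\}$. Then its lift from $q$ can be made to end at $q'$ by inserting a loop of length at most $8\tau_k$ at any chosen point where $\rho=r_k$.
\end{itemize}

\step{Step 3: the angle of exit.}
Suppose that $\diam B(0,r)=2r$. By~\eqref{eq_mono} we may assume $r\le1/2$. Let $k$ be large and $N\ceq N_k$; the constants below do not depend on $k$. Choose $q_\pm\in B(0,r)$ with $d(q_-,q_+)>2r-\tau_k$, and join the origin to them by curves $\gamma_\pm$ of length less than $r$. The length of each subarc of the resulting curve from $q_-$ to $q_+$ exceeds the distance between its endpoints by at most $\tau_k$. Both $\gamma_\pm$ reach $\{\rho=4r_k\}$: otherwise $(*_{k-1})$, applied to a radial path, would give $r-\tau_k<d(0,q_\pm)\le16r_k+8\tau_{k-1}$.

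Parametrize $\gamma_+$ by the Euclidean arclength $t$ of its projection, and let $T$ be the first time at which $\rho=4r_k$. Consider the planar path that follows the ray with angle in $\frac{2\pi}N\Z$ nearest to $\varphi(T)$ up to radius $3r_k$, and then goes straight to the projection of $\gamma_+(T)$. Its Euclidean length is at most $4r_k+Cr_kN^{-2}$. Along its lift from the origin the $k$-th term of $f$ vanishes, so $f\le2N^{-3}$. Using $(*_{k-1})$ with the loop at the end, we get $\int_0^T(1+f)\,dt\le4r_k+Cr_kN^{-2}$. Since $\rho$ is $1$-Lipschitz in $t$ and $\rho(T)=4r_k$, it follows that
\begin{equation}\label{eq_almost}
\int_0^Tf\,dt\le Cr_kN^{-2},\qquad t-Cr_kN^{-2}\le\rho(t)\le t\quad\text{on }[0,T].
\end{equation}

Let $t_0$ be the first time at which $\rho=r_k$, and put $p_+\ceq\gamma_+(t_0)$ and $\varphi_+\ceq\varphi(t_0)$. We have $|z(t_0)|\le m_k\le N^{-2}\beta_k$. By~\eqref{eq_almost}, there is $t_1=t_0+O(r_kN^{-2})$ such that the curve stays in the shell where $\beta=\beta_k$ during $[t_1,T]$. Between $t_0$ and $t_1$, both $\varphi$ and $z/\beta_k$ vary by $O(N^{-2})$. Hence on $[t_1,T]$ the quantity $\varphi-z/\beta_k$ is a constant $\zeta=\varphi_++O(N^{-2})$. The first inequality in~\eqref{eq_almost} gives $1-\cos N\zeta\le C/N$. So $N\varphi_+$ is within $O(N^{-1/2})$ of $2\pi\Z$.

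\step{Step 4: a shortcut.}
The same holds for the angle $\varphi_-$ of the corresponding point $p_-$ of $\gamma_-$. As $N$ is odd, $\varphi_+-\varphi_-$ has distance at least $3/N$ from $\pi+2\pi\Z$. The chord between the projections of $p_\pm$ thus has length at most $2r_k\cos(3/(2N))\le2r_k(1-N^{-2})$. By $(*_k)$, for large $k$,
\[
d(p_-,p_+)\le2r_k(1-N^{-2})(1+2N^{-3})+8\tau_k<2r_k-\tau_k .
\]
But the subarc from $p_-$ to $p_+$ has length at least $2r_k$, a contradiction.
\end{proof}

\appendix

\section{Averaging along a fan}\label{app}

Here we prove Lemma~\ref{lem_avg}. Fix a fan and, using $\alpha>1/2$, a number $\theta$ with
\[
\frac{1-\alpha}2<\theta<\frac14 .
\]
We begin with functions that are localized in frequency. The variables dual to $(y,z)$ are denoted by $(\zeta,\xi)$.

\begin{lem}\label{lem_freq}
Let $\mu\ge2$, $\lambda\ge\mu^{1/2}$ and $\mu^{-\theta}\le r\le1$. Let $J\subseteq[-1,1]$ be an interval on which $r\le|x|\le2r$. Let $W$ be bounded and continuous on $\R^3$, and assume that the Fourier transform of each $W(x,\cdot,\cdot)$ is supported in $\{|\zeta|\le2\lambda,\ \mu/2\le|\xi|\le2\mu\}$. Then
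\[
\Big\|\int_JW(\gamma_a(x))\,dx\Big\|_{L^2(A)}\le C\Big(|J|\,\frac\lambda\mu\,\log\mu\Big)^{1/2}\|W\|_\infty .
\]
\end{lem}

\begin{proof}
Put $\Lambda\ceq r\mu$. If $\Lambda\le2\lambda$, then $|J|\le r\le2\lambda/\mu$ and the estimate is trivial. So assume $\Lambda>2\lambda$.

Let $\Psi_x(a)\ceq(u_a'(x),u_a(x))$. For $x\in J$, \eqref{eq_fan2} shows that $\Psi_x$ is injective and that $(a_1,ra_2)$ is a Lipschitz function of $(u_a'(x)/r,\,u_a(x)/r^2)$. Hence $|\Psi_x^{-1}(E)|\le Cr^{-4}|E|$ for all Borel sets $E$. Fix a real function $\phi$ with $\|\phi\|_{L^2(A)}=1$. The push-forward of $\phi\,da$ by $\Psi_x$ has a density $m_x$, with $\|m_x\|_1\le2$ and $\|m_x\|_2\le Cr^{-2}$.

Let $\Pi$ be the Fourier multiplier with symbol $\chi(\zeta/\lambda,\xi/\mu)$, where $\chi\in C_c^\infty(\R\times(\R\setminus\{0\}))$ is real, even, and equal to $1$ on $\{|\zeta|\le3,\ 1/3\le|\xi|\le3\}$. Then
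\begin{equation}\label{eq_dual}
\Big|\int_A\phi(a)\int_JW(\gamma_a(x))\,dx\,da\Big|\le\|W\|_\infty\int_J\|\Pi m_x\|_1\,dx .
\end{equation}
Cut $A$ into at most $C/r$ strips on which $a_1$ varies by at most $r$. By~\eqref{eq_fan2}, $\Psi_x$ maps each strip into a rectangle of sides $Cr^2$ and $Cr^3$. So, if $S\ceq[-r^2,r^2]\times[-r^3,r^3]$, the set $\Psi_x(A)+S$ has area at most $Cr^4$. Since $\lambda r^2$ and $\mu r^3$ are at least $\mu^{1/2-2\theta}$, the rapidly decreasing kernel of $\Pi$ has $L^1$ norm at most $C/\mu$ outside $S$. Therefore
\[
\|\Pi m_x\|_1\le Cr^2\|\Pi m_x\|_2+C/\mu .
\]
By~\eqref{eq_dual} and the Cauchy--Schwarz inequality, it remains to show that
\begin{equation}\label{eq_smoothing}
\int_J\|\Pi m_x\|_2^2\,dx\le Cr^{-4}\,\frac\lambda\mu\,\log\mu .
\end{equation}

Let $\varphi(t)\ceq e^{-t^2}$ and define
\[
\kappa(y)\ceq\frac{\varphi(\lambda y)-\varphi(\Lambda y)}y,\qquad\mathcal K(y,z)\ceq-\kappa(y)\varphi'(\mu z),
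\]
\[
I(x)\ceq\int_A\int_A\mathcal K\big(\Psi_x(a)-\Psi_x(b)\big)\phi(a)\phi(b)\,da\,db=\langle\mathcal K*m_x,m_x\rangle .
\]
We have $\|\kappa\|_1=2\log(\Lambda/\lambda)$ and $y\kappa'=(y\kappa)'-\kappa$. Also, $\kappa(y)=\Lambda\kappa_0(\Lambda y)-\lambda\kappa_0(\lambda y)$, where $\kappa_0(t)\ceq(1-\varphi(t))/t$ has integrable derivative. Thus
\begin{equation}\label{eq_kernel}
\|\kappa\|_1+\|y\kappa'\|_1\le C\log\mu,\qquad\|\kappa'\|_1\le C\Lambda .
\end{equation}
In particular, Young's inequality gives $|I(x)|\le Cr^{-4}\mu^{-1}\log\mu$.

We now differentiate $I$. If $v=u_a-u_b$ and $(y,z)=(v'(x),v(x))$, then
\[
\frac d{dx}\mathcal K(v',v)=y\,\pp_z\mathcal K+v''\,\pp_y\mathcal K
=-\mu\varphi(\lambda y)\varphi''(\mu z)+\mu\varphi(\Lambda y)\varphi''(\mu z)-v''\kappa'(y)\varphi'(\mu z).
\]
The first term on the right has Fourier transform $\lambda^{-1}\hat\varphi(\zeta/\lambda)\,(\xi/\mu)^2\hat\varphi(\xi/\mu)$. This is nonnegative, and at least $1/(C\lambda)$ on the support of the symbol of $\Pi$. By~\eqref{eq_fan2}, the other two terms are bounded in absolute value by
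\[
\mu\varphi(\Lambda y)|\varphi''(\mu z)|+C\Big(\frac{|y|}r+\frac{|z|}{r^2}\Big)|\kappa'(y)\varphi'(\mu z)| .
\]
By~\eqref{eq_kernel}, the $L^1$ norm of this function is at most
\[
C\Big(\frac1\Lambda+\frac{\log\mu}{r\mu}+\frac\Lambda{r^2\mu^2}\Big)\le C\,\frac{\log\mu}{r\mu}.
\]
Plancherel's identity and Young's inequality now yield
\[
I'(x)\ge\frac1{C\lambda}\|\Pi m_x\|_2^2-Cr^{-4}\,\frac{\log\mu}{r\mu}.
\]
Integrating over $J$, whose length is at most $r$, we obtain~\eqref{eq_smoothing}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_avg}]
Assume $\|F\|_{1,\alpha}=1$. By~\eqref{eq_LP}, $R_0^*$ is bounded. Let $k\ge1$ and $\mu\ceq2^k$. A Littlewood--Paley decomposition in $y$ gives $ZF_k=\sum_{l\ge0}W_l$, where, with $\lambda_l\ceq2^l\mu^{1/2}$, the function $W_0$ has frequencies $|\zeta|\le2\lambda_0$ and $W_l$ has frequencies $\lambda_l/2\le|\zeta|\le2\lambda_l$ for $l\ge1$. We have
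\[
\|W_l\|_\infty\le C\mu\lambda_l^{-1-\alpha}.
\]
For $l=0$ this is~\eqref{eq_LP}. For $l\ge1$ it follows from Bernstein's inequality in $z$, because $\pp_yF=YF$ is $\alpha$-H\"older in $y$.

Apply Lemma~\ref{lem_freq} to $W_l(\cdot+\tau e_3)$ and sum over $l$. For every $\tau$ and every interval $J$ as in that lemma,
\begin{equation}\label{eq_J}
\Big\|\int_JZF_k(\gamma_a+\tau e_3)\,dx\Big\|_{L^2(A)}\le C(k|J|)^{1/2}\mu^{1/4-\alpha/2}.
\end{equation}

Let $r_0$ be the least number of the form $2^{-j}$ with $r_0\ge\mu^{-\theta}$. Estimate~\eqref{eq_J} applies to every dyadic interval contained in $\{r_0\le|x|\le1\}$. Up to a set of measure $3\mu^{-\theta}$, the interval between $0$ and $x$ is a disjoint union of such intervals, with at most two of each length $2^{-j}$, $j\le k$. For each $j$, bound the largest of the integrals over intervals of length $2^{-j}$ by the square root of the sum of their squares. From~\eqref{eq_LP} and~\eqref{eq_J} we get
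\[
\|R_k(\cdot,\tau)\|_{L^2(A)}\le C\mu^{(1-\alpha)/2-\theta}+Ck^{3/2}\mu^{1/4-\alpha/2}\le C2^{-\sigma k}
\]
for some $\sigma=\sigma(\alpha)>0$, uniformly in $\tau$.

By~\eqref{eq_LP}, $R_k(a,\cdot)$ is $C4^k$-Lipschitz. Hence
\[
R_k^*(a)\le\sum_{j=0}^{3k}2^{j}\int_{|\tau|\le2^{-j}}R_k(a,\tau)\,d\tau+C2^{-k},
\]
and so $\|R_k^*\|_{L^2(A)}\le Ck2^{-\sigma k}+C2^{-k}$. On the other hand, $\|R_k^*\|_\infty\le C2^k$. By H\"older's inequality, the norms $\|R_k^*\|_{L^s(A)}$ decay geometrically when $s>2$ is close enough to $2$.
\end{proof}

\end{document}
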